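# The Competitive Ratio of Graph-Structured Model Selection in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-structured multi-model conformal prediction uses its exponential weights twice. They first generate a bipartite graph that shortlists a few of the $M$ candidate models, and they then choose a model from the shortlist. We ask what the second use costs. For a graph built from $n$ draws and unbiased loss estimates, we prove that the worst-case ratio between the loss of the selected models and the loss of the best model is
$$\Theta\big(\min\{n,\ \Lambda/\ln\Lambda\}\big),\qquad \Lambda=\ln(16+M/n^2),$$
for all $M$ and $n$. As $M$ grows, the ratio tends to exactly $n$. The rule therefore has no regret with one draw, is within a constant factor of the best model with $\sqrt M$ draws, and loses an unbounded factor in between. Regret is already linear with three models and two draws, which disproves the regret bounds stated for the GMOCP and EGMOCP algorithms. Our upper bound provides a guarantee for the selection rule in their place.

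## 1 Introduction

An online conformal predictor outputs a set of labels at each time step and adjusts its level to keep the long-run miscoverage near a target (Gibbs & Candès, 2021). When several models are available, it must also decide which one to use. Exponential weights can make this decision (Hajihashemi & Shen, 2024), but updating every model is expensive.

The GMOCP algorithm of Hajihashemi & Shen (2025) reduces this cost with a random bipartite graph. Each of $J$ selective nodes draws $N$ models according to the weights. A node is then chosen in proportion to the weight attached to it, and one of its models is chosen in proportion to its weight. Models with a good record are thus favored both in the draws and in the choice.

This looks harmless. With one draw the rule is ordinary exponential weights. With very many nodes of one draw each, it approaches exponential weights at twice the learning rate. Both have sublinear regret. We ask what happens between these extremes: *how much can be lost by choosing from the shortlist with the same weights that drew it?* We determine the answer up to an absolute constant for every size of the graph and of the candidate set.

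**Related work:** The bipartite construction comes from multi-kernel learning (Ghari & Shen, 2020). Hajihashemi & Shen (2025) adapted it to conformal prediction and stated $O(T^{3/4})$ regret bounds for GMOCP and for EGMOCP, a variant with set-size feedback. Hajihashemi & Shen (2026) use the same selection rule. Other approaches aggregate sets by voting (Gasparin & Ramdas, 2024) or select sets from bandit feedback (Gollapudi et al., 2026).

When only $N$ of $M$ experts can be consulted, Seldin et al. (2013) obtain regret $O(\sqrt{(M/N)T\ln M})$ with an output drawn directly from the weights. The analysis of feedback graphs by Alon et al. (2017) also samples its action directly. Neither covers a second weighted choice, which is a form of sampling–importance resampling (Rubin, 1988).

Potential functions are the standard tool for analyzing weighted forecasters (Cesa-Bianchi & Lugosi, 2006). Conversely, Barakat et al. (2026) and Soleymani et al. (2026) force linear regret on gradient descent by steering it around a loop on which a vector field has nonzero circulation. The latter credit a related construction of Ahunbay. Our lower bounds use this loop principle, and the cycle we exploit resembles the intransitive threshold choices of Tversky (1969). A nonzero circulation shows only that the ratio exceeds one. Finding its order requires an extremal loop and a matching potential, and we know of no earlier result of this kind for a shortlist rule.

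**Contributions.** Let $n=JN$, $\Lambda=\ln(16+M/n^2)$ and $H_M=\sum_{k\le M}1/k$.

**I)** We prove that the rule is $\min\{n,H_M,O(\Lambda/\ln\Lambda)\}$-competitive on every data stream, with an additive term $O(T^{3/4})$.

**II)** We prove a matching lower bound for all $M$, $J$ and $N$, and show that the ratio tends to $n$ as $M\to\infty$.

**III)** We show that GMOCP and EGMOCP have linear regret for $M=3$, $J=1$, $N=2$.

## 2 Preliminaries

A *stream* is a sequence of inputs $X_t$, labels $Y_t$ and non-conformity scores $S^m(X_t,\cdot)$, for $t\in[T]$ and $m\in[M]$. It is fixed before the algorithm runs and may depend on $T$.

At level $a$, the set $C^m_a(X_t)$ contains the labels whose score is at most the $\lceil t(1-a)\rceil$-th smallest of the $t-1$ earlier true-label scores of model $m$. This threshold is $+\infty$ if the index is at least $t$, and $-\infty$ if it is at most $0$. If exactly $r-1$ earlier scores are smaller than $S^m(X_t,Y_t)$, then
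$$\bar\alpha_t^m:=\sup\{a:Y_t\in C_a^m(X_t)\}=\frac{t-r+1}{t}.\tag{1}$$

Fix a target $\alpha\in(0,1)$. Model $m$ holds a level $\alpha_t^m$ and incurs the pinball loss
$$\ell_t^m=L(\bar\alpha_t^m,\alpha_t^m),\qquad L(\bar a,a)=\alpha(\bar a-a)_++(1-\alpha)(a-\bar a)_+ .$$
Whenever this loss is observed, the level takes a scale-free gradient step (Orabona & Pál, 2018):
$$\alpha_{t+1}^m=\alpha_t^m-\eta\,\frac{\nabla_t^m}{\sqrt{\sum_\tau(\nabla_\tau^m)^2}},\qquad \nabla_t^m=\mathbb I\{\bar\alpha_t^m<\alpha_t^m\}-\alpha .\tag{2}$$
The sum runs over the steps $\tau\le t$ at which the loss was observed. We take $\eta\in(0,1]$ and $\alpha_1^m\in[0,1]$. A step has length at most $\eta$, and from outside $[0,1]$ it points inward. Hence $\alpha_t^m\in[-\eta,1+\eta]$ and $0\le\ell_t^m\le2$.

For a vector $w$ of positive weights, write $W=\sum_m w_m$ and $p(w)=w/W$.

## 3 Methodology

Subsection 3.1 describes the selection rule and defines its competitive ratio. Subsection 3.2 bounds the ratio from above, and Subsection 3.3 shows that the bound is tight.

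### 3.1 Choosing by Weight from a Graph

**Algorithm 1: Graph-structured selection**

Set $\epsilon=T^{-1/2}$, $\eta_e=T^{-1/4}$ and $w_1^m=1$ for all $m$. For $t=1,\dots,T$:

1. Let $\tilde p_t^m=(1-\eta_e)p_m(w_t)+\eta_e/M$.
2. Each node $j\in[J]$ makes $N$ independent draws from $\tilde p_t$. Let $S_{t,j}$ be the set of models it draws.
3. Choose a node $j$ with probability proportional to $\sum_{m\in S_{t,j}}w_t^m$. Choose $\hat m_t\in S_{t,j}$ with probability proportional to its weight, and output its set at level $\alpha_t^{\hat m_t}$.
4. Observe $Y_t$. Let $q_t^m=1-(1-\tilde p_t^m)^N$ and $\hat\ell_t^m=\ell_t^m\,\mathbb I\{m\in S_{t,1}\}/q_t^m$.
5. Set $w_{t+1}^m=w_t^me^{-\epsilon\hat\ell_t^m}$, and apply (2) to every $m\in S_{t,1}$.

For $J=1$ this is exactly GMOCP, with the tuning used in its regret analysis. For $J\ge2$, GMOCP divides the step size by a constant and collects feedback from the chosen node. That choice depends on the draws, so $q_t^m$ is no longer the inclusion probability and the estimates are biased. We collect feedback from the first node, which keeps the estimates unbiased and isolates the effect of step 3.

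Let $\pi(w)$ be the law of the selected model when the draws come from $p(w)$. If $S_j$ is the set drawn by node $j$, then
$$\pi_m(w)=Jw_m\,\mathbb E\left[\frac{\mathbb I\{m\in S_1\}}{U}\right],\qquad U=\sum_{j=1}^J\sum_{k\in S_j}w_k .\tag{3}$$
In general $\pi\ne p$. For $n=2$ and $w=(2/3,1/3)$, we get $\pi_1=20/27>2/3$. The regret proofs of Hajihashemi & Shen (2025) bound the expected loss by the average loss under the sampling distribution, and this example shows that the step fails.

The *competitive ratio* $\kappa(M,J,N)$ is the infimum of the numbers $\kappa$ for which, uniformly over streams,
$$\mathbb E\sum_{t=1}^T\ell_t^{\hat m_t}\le\kappa\min_m\mathbb E\sum_{t=1}^T\ell_t^m+o(T).$$

### 3.2 A Guarantee for Every Stream

The following theorem is proved in Appendix A.1.

**Theorem 1.** *There is an absolute constant $C$ such that, for every stream and every model $m$, Algorithm 1 satisfies*
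$$\mathbb E\sum_{t=1}^T\ell_t^{\hat m_t}\le\min\Big\{n,\ H_M,\ \frac{C\Lambda}{\ln\Lambda}\Big\}\,\mathbb E\sum_{t=1}^T\ell_t^m+O(T^{3/4}).$$
*The constant in the last term depends only on $M$, $J$ and $N$.*

The proof holds for any losses in $[0,2]$ that are determined before the graph is drawn, such as normalized set sizes. The bound $H_M$ comes from the potentials $\ln(\text{sum of the $k$ largest weights})$. Saving the further factor $\ln\Lambda$ needs a nonlinear potential that tracks how much weight sits at each scale.

### 3.3 Matching Lower Bounds

The rule prefers a small group of heavy models to a large group of light ones, provided the small group holds about $1/n$ of the total weight and so gets drawn. Suppose there are $K$ such groups, with sizes that double. An adversary can assign loss to one group at a time, each time costing the algorithm a constant. Restoring the original weights costs each model only about $\ln K+K/n$. There is room for about $\log_2(M/n^2)$ groups, which leads to the next theorem (Appendix A.2).

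**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $M$, $J$ and $N$,*
$$\kappa(M,J,N)\ge c\min\Big\{n,\frac{\Lambda}{\ln\Lambda}\Big\}.$$
*Moreover, $\lim_{M\to\infty}\kappa(M,J,N)=n$. Both lower bounds also hold against the benchmark $\min_{m,a}\sum_tL(\bar\alpha_t^m,a)$.*

Theorems 1 and 2 give $\kappa(M,J,N)=\Theta(\min\{n,\Lambda/\ln\Lambda\})$. For a given $M$, the worst graph size therefore loses a factor $\Theta(\ln M/\ln\ln M)$.

Large ratios need many models, but linear regret does not (Appendix A.3).

**Theorem 3.** *Let $J=1$. Suppose that $N=2$ and $M\ge3$, or that $N\ge2$ and $M$ is sufficiently large. Then there is $c'>0$ such that, for every large $T$, some stream forces GMOCP to satisfy*
$$\mathbb E\sum_{t=1}^T\ell_t^{\hat m_t}-\min_{m,a}\sum_{t=1}^TL(\bar\alpha_t^m,a)\ge c'T .$$
*The same holds for EGMOCP, whose weight update replaces $\hat\ell_t^m$ by*
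$$(1-\beta)\hat\ell_t^m+\beta\,|C^m_{\alpha_t^m}(X_t)|\,\mathbb I\{m\in S_{t,1}\},\qquad\beta=T^{-1/2}.$$

This contradicts Theorems 2 and 4 of Hajihashemi & Shen (2025), at the parameter values chosen in their proofs.

## 4 Conclusion

Choosing by weight from a shortlist drawn by weight costs a factor $\Theta(\min\{n,\Lambda/\ln\Lambda\})$ in the worst case. The cost comes entirely from the second choice. If step 3 outputs the first draw, then $\pi=p$, and the proof of Theorem 1 gives ratio one with the same feedback.

These are worst-case results about model selection. They do not address coverage or typical data. They also leave open the ratio for $J\ge2$ under the biased estimates of the original algorithm.

## A Proofs

### A.1 Proof of Theorem 1

The map $\pi$ is unchanged when all weights are multiplied by a constant. We begin with three further properties.

**Lemma 1.**

*(a) $\pi_m\le np_m$.*

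*(b) If $|\ln w_k-\ln w'_k|\le\nu$ for all $k$, then $\pi_m(w)\le e^{2(n+1)\nu}\pi_m(w')$.*

*(c) If $w_m\ge w_k$, then $\pi_m/p_m\ge\pi_k/p_k$.*

**Proof:** (a) A model must be drawn in order to be selected.

(b) Write $\pi_m$ as a sum over sequences of draws. Each term is a product of $n$ drawing probabilities and one choice probability, and each factor changes by at most $e^{2\nu}$.

(c) Let $W=1$, so that $\pi_m/p_m=J\,\mathbb E[\mathbb I\{m\in S_1\}/U]$. Outcomes in which $S_1$ contains both models contribute equally to the two sides. Pair an outcome in which node 1 draws $m$ exactly $i\ge1$ times, and never $k$, with the outcome obtained by replacing these draws by $k$. Their contributions are $Qw_m^i/(R+w_m)$ and $Qw_k^i/(R+w_k)$, with common $Q,R\ge0$. The function $x^i/(R+x)$ is nondecreasing. ∎

For $v\in[0,\infty)^M$, consider the path $w_m(s)=w_me^{-sv_m}$, $s\in[0,1]$. Call a nonnegative vector field $f$ *$\kappa$-bounded* if there is a bounded function $\Psi$ such that every such path satisfies
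$$\int_0^1f(w(s))\cdot v\,ds\le\kappa\ln\frac{W(0)}{W(1)}+\Psi(w(0))-\Psi(w(1)).\tag{4}$$
Since $p\cdot v=-\frac{d}{ds}\ln W$, the field $p$ is $1$-bounded. The property passes to smaller fields, and the constants add under nonnegative linear combinations.

**Lemma 2.** *If $\pi$ is $\kappa$-bounded, then $\mathbb E\sum_t\ell_t^{\hat m_t}\le\kappa\,\mathbb E\sum_t\ell_t^m+O(T^{3/4})$ for every $m$.*

**Proof:** Regard each draw as coming from $p(w_t)$ with probability $1-\eta_e$, and from the uniform distribution otherwise. All $n$ draws are of the first kind with probability at least $1-n\eta_e$. Since $\hat\ell_t$ is conditionally unbiased,
$$\mathbb E\,\ell_t^{\hat m_t}\le\mathbb E[\pi(w_t)\cdot\hat\ell_t]+2n\eta_e .$$
Because $q_t^k\ge\eta_e/M$, the entries of $v=\epsilon\hat\ell_t$ are at most $\nu=2MT^{-1/4}$. Lemma 1(b) and (4) give
$$\epsilon\,\pi(w_t)\cdot\hat\ell_t\le e^{2(n+1)\nu}\Big(\kappa\ln\frac{W_t}{W_{t+1}}+\Psi(w_t)-\Psi(w_{t+1})\Big).$$
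Sum over $t$, use $\ln(W_1/W_{T+1})\le\ln M+\epsilon\sum_t\hat\ell_t^m$, and take expectations. The claim follows because $e^{2(n+1)\nu}=1+O(T^{-1/4})$ and $1/\epsilon=\sqrt T$. ∎

**Lemma 3.** *The field $\pi$ is $n$-bounded and $H_M$-bounded.*

**Proof:** The first claim follows from Lemma 1(a). For the second, sort the weights in decreasing order and let $W_{[k]}$ be the sum of the $k$ largest. Since $\pi$ sums to one, Lemma 1(c) gives $\pi_{(r)}\le w_{(r)}/W_{[r]}$.

Let $\Phi=\sum_kc_k\ln W_{[k]}$, where $c_k=1/(k+1)$ for $k<M$ and $c_M=1$. Then $\sum_kc_k=H_M$ and $\sum_{k\ge r}c_k/k=1/r$. Along a path the order changes only finitely often. At all other times, the inequality $W_{[k]}\le kW_{[r]}/r$ for $k\ge r$ gives
$$-\frac{d\Phi}{ds}=\sum_rw_{(r)}v_{(r)}\sum_{k\ge r}\frac{c_k}{W_{[k]}}\ge\sum_r\frac{w_{(r)}v_{(r)}}{W_{[r]}}\ge\pi\cdot v .$$
So (4) holds with $\Psi=\Phi-H_M\ln W$, which lies in $[-H_M\ln M,0]$. ∎

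For the third bound we may assume $n\ge2$. For $\lambda>0$, put
$$x_k=\lambda w_k,\qquad z=\frac{12W}{n},\qquad\xi=\frac{n^2}{288M},\qquad\omega=e^{-\xi\lambda z},$$
$$a=\frac1z\sum_kw_k\Big(1-\frac{1-e^{-x_k}}{x_k}\Big).$$
Define two fields, both unchanged by rescaling the weights:
$$\rho_m=\frac{w_m\min\{w_m,W/N\}}{\sum_kw_k\min\{w_k,W/N\}},\qquad\sigma_m=\int_0^\infty\omega\,e^{-a}\,\frac{w_m}{z}\,x_me^{-x_m}\,\frac{d\lambda}{\lambda}.$$

**Lemma 4.** *For $n\ge2$, we have $\pi\le6\rho+6p+15\sigma$ in every coordinate.*

**Proof:** Let $W=1$, $y_k=Nw_k$ and $\mu_k=\min\{x_k,y_k,x_ky_k\}$. We use the inequality
$$1-(1-e^{-x})(1-e^{-y})\le\exp\big(-\tfrac13\min\{x,y,xy\}\big).\tag{5}$$
To check it, assume $x\le y$. If $x\le1$, the product on the left is at least $(1-1/e)^2x\min\{1,y\}$, which suffices. If $x>1$, the left side is at most $e^{-x}(2-e^{-x})\le e^{-x/2}$.

The occupancy counts of independent draws are negatively associated. Hence the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations (Dubhashi & Ranjan, 1998). As $\Pr(k\in S_j)\ge1-e^{-y_k}$, inequality (5) yields
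$$\mathbb E\exp\Big(-\sum_{k\in S_j}x_k\Big)\le\exp\Big(-\frac13\sum_k\mu_k\Big).\tag{6}$$

Next consider node 1. Let $S'$ be the set formed by its last $N-1$ draws, and let $f(S)=\exp(-\sum_{k\in S\setminus\{m\}}x_k)$. Then
$$\mathbb E[\mathbb I\{m\in S_1\}f(S_1)]\le\min\{1,y_m\}\,\mathbb Ef(S').$$
The factor $1$ follows from $S'\subseteq S_1$. The factor $y_m$ follows from a union bound over the draw that equals $m$.

If $N\ge2$, then $(N-1)w_k\ge y_k/2$. The argument for (6), together with $\mu_m\le x_m$, gives $\mathbb Ef(S')\le\exp(x_m/6-\sum_k\mu_k/6)$. If $N=1$, we use $f\le1$ and $(J-1)/3\ge J/6$. Substitute $1/U=\int_0^\infty e^{-\lambda U}d\lambda$ in (3) and apply (6) to the other nodes. In both cases,
$$\pi_m\le Jw_m\min\{1,y_m\}\int_0^\infty e^{-5x_m/6}\exp\Big(-\frac J6\sum_k\mu_k\Big)d\lambda .$$

For $\lambda\le N$ we have $\mu_k=\lambda w_k\min\{1,y_k\}$, so this range contributes at most $6\rho_m$.

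For $\lambda>N$ we have $J\sum_k\mu_k=nF(\lambda)$, where $F(\lambda)=\sum_kw_k\min\{1,\lambda w_k\}$ is nondecreasing. After rescaling $\lambda$ by $5/6$, this range contributes at most
$$\frac65\,nw_m^2\int_0^\infty e^{-\lambda w_m}e^{-nF(\lambda)/6}\,d\lambda .\tag{7}$$
By the Cauchy–Schwarz inequality,
$$F(\lambda)\ge\sum_k\frac{\lambda w_k^2}{1+\lambda w_k}\ge\frac{\lambda}{M+\lambda}.$$
The part of (7) with $\lambda\ge M$ is thus at most $\frac65ne^{-n/12}w_m\le6p_m$. For $\lambda<M$ we have $nF/12\ge n\lambda/(24M)=\xi\lambda z$. We also have $nF/12=F/z\ge a$, because $1-(1-e^{-x})/x\le\min\{1,x\}$. Hence $e^{-nF/6}\le\omega e^{-a}$, and the rest of (7) is at most $\frac{72}{5}\sigma_m$. ∎

**Lemma 5.** *The field $\rho$ is $2$-bounded, and $\sigma$ is $O(\Lambda/\ln\Lambda)$-bounded with an absolute constant.*

**Proof:** Let $A=\sum_k\int_0^{w_k}\min\{u,W/N\}\,du$. Since $W$ does not increase along a path,
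$$-\frac{dA}{ds}\ge\sum_kw_k\min\{w_k,W/N\}\,v_k .$$
Also, $A$ is at most the denominator of $\rho$. Therefore $\rho\cdot v\le-\frac{d}{ds}\ln A$. The first claim follows with $\Psi=\ln(A/W^2)$, since $1/(2M^2N)\le A/W^2\le1$.

*The potential for $\sigma$.* Let $\varphi(x)=1-(1+x)e^{-x}$, and define
$$b=\lambda\frac{\partial a}{\partial\lambda}=\frac1{\lambda z}\sum_k\varphi(x_k).$$
Put $\delta=\Lambda^{-1/4}/2$. Let $\chi(b)$ equal $0$ for $b\le\delta^2$, equal $1$ for $b\ge\delta$, and be linear in $\ln b$ in between. Set
$$V(a,b)=\min\{b,\delta\}+\chi(b)(1-e^{-a}),\qquad\Psi=\int_0^\infty\omega\,V(a,b)\,\frac{d\lambda}\lambda .$$
We have $\chi(b)\le b/\delta^2$ and $\int_0^\infty b\,d\lambda/\lambda=W/z$. Hence $0\le\Psi\le(1+\delta^{-2})n/12$.

For $b\notin\{\delta^2,\delta\}$, the partial derivatives of $V$ satisfy
$$V_a\ge0,\qquad V_b\ge0,\qquad V_a+V_b\ge e^{-a}.\tag{8}$$
Indeed, $V_b\ge1$ when $b<\delta$, and $V_a=e^{-a}$ when $b>\delta$. For fixed weights, $b$ is a nonconstant analytic function of $\lambda$. The excluded values therefore occur on a null set of pairs $(s,\lambda)$.

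*Its derivative.* Along a path, write $r=-\frac{d}{ds}\ln W$ and
$$B=\sum_k\frac{w_k}zx_ke^{-x_k}v_k,\qquad B'=\sum_k\frac{w_k}z(1-e^{-x_k})v_k\ge B .$$
At fixed $\lambda$, direct differentiation gives
$$\frac{da}{ds}=-B'+ra,\qquad\frac{db}{ds}=-B+rb,\qquad\frac{d\omega}{ds}=r\xi\lambda z\,\omega .$$
By (8), almost everywhere,
$$\frac{d(\omega V)}{ds}\le-\omega e^{-a}B+r\,\omega\,(\xi\lambda zV+aV_a+bV_b).$$
Integrate with respect to $ds$ and $d\lambda/\lambda$. Since $\sigma\cdot v=\int\omega e^{-a}B\,d\lambda/\lambda$, inequality (4) holds for $\sigma$ with
$$\kappa=\sup_w\int_0^\infty\omega\,(\xi\lambda zV+aV_a+bV_b)\,\frac{d\lambda}\lambda .\tag{9}$$

*Bounding (9).* The first term contributes at most $2$, because $V\le2$. For the second term, $aV_a\le\delta^{-2}b\,ae^{-a}$ and $b\,d\lambda/\lambda=da$, so it contributes at most $\delta^{-2}$. For the third term,
$$bV_b\le b\,\mathbb I\{b<\delta\}+\frac{\mathbb I\{\delta^2<b<\delta\}}{\ln(1/\delta)} .$$
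We cover the values of $\lambda$ by three ranges.

- Suppose $\lambda\le1/\max_kw_k$. On $[0,1]$ we have $x^2/4\le\varphi(x)\le x^2/2$. Thus $\lambda G/4\le b\le\lambda G/2$, where $G=\sum_kw_k^2/z$. This range contributes at most $2\delta+\ln(2/\delta)/\ln(1/\delta)\le3$.
- Suppose $1/\max_kw_k<\lambda\le1/(4z)$. Then $b\ge4\varphi(1)>1$, so this range contributes nothing.
- Suppose $\lambda>1/(4z)$. The integral of $\omega\,d\lambda/\lambda$ over this range is $\int_{\xi/4}^\infty e^{-u}du/u\le1+(\ln(4/\xi))_+\le4\Lambda$. The range contributes at most $4\Lambda(\delta+1/\ln(1/\delta))$.

Altogether, (9) is at most $5+4\sqrt\Lambda+2\Lambda^{3/4}+16\Lambda/\ln\Lambda=O(\Lambda/\ln\Lambda)$. ∎

Lemmas 4 and 5 show that $\pi$ is $O(\Lambda/\ln\Lambda)$-bounded. Together with Lemmas 2 and 3, this proves Theorem 1. ∎

### A.2 Proof of Theorem 2

A *cycle* consists of initial weights and a finite list of stages. In each stage, the weights of a set $A\subseteq[M]$ decay at unit exponential rate for a given duration, while the other weights stay fixed. Every model must decay for the same total time $\Delta>0$, so the normalized weights return to their initial values. The *gain* of the cycle is
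$$\gamma=\frac1\Delta\int\sum_{m\in A(s)}\pi_m(w(s))\,ds .$$
A single stage with $A=[M]$ has gain $1$.

The next lemma turns a cycle into a stream. It accounts for the noise in the loss estimates and for the movement of the levels.

**Lemma 6.** *Suppose that a cycle has gain $\gamma$, and let $0\le\kappa<\gamma$. There is $c'>0$ such that, for all large $T$, some random stream satisfies, for every $m$,*
$$\mathbb E\sum_t\ell_t^{\hat m_t}\ge\kappa\max\Big\{\mathbb E\sum_t\ell_t^m,\ \mathbb E\sum_tL(\bar\alpha_t^m,\tfrac12)\Big\}+c'T .$$

**Proof:** Start from unit weights, and use finitely many stages to reach a multiple of the initial weights of the cycle. Then repeat the cycle forever. This defines $A(s)$ and $w(s)$ for $s\ge0$, and $p(w(s))$ stays bounded away from zero. Below, $C$ denotes constants that may depend on this schedule, on $M,J,N,\alpha,\eta$, and on nothing else.

*The stream.* Choose $\zeta\in(0,1/2)$ with $(1-\zeta)e^{-4(n+1)\zeta}\gamma>\kappa$. Let $\vartheta>0$ be a small constant, fixed below. Put
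$$h=\alpha(1-\alpha),\qquad T_0=\lfloor\vartheta T\rfloor,\qquad s_t=\epsilon h(t-1),\qquad\bar\ell_t^m=h\,\mathbb I\{t\le T_0,\ m\in A(s_t)\}.$$
Assign model $m$ a target at time $t$. If $\bar\ell_t^m=0$, the target is $1/2$. Otherwise, using a fresh coin, it is $0$ with probability $\alpha$ and $1$ with probability $1-\alpha$. By (1), we can place the new true-label score among the earlier ones so that $\bar\alpha_t^m$ is within $1/t$ of the target. Use two labels, and give the false label any score.

The expected pinball loss against the random target is convex in the level and equals $h$ throughout $[0,1]$. In both cases, therefore, the level $1/2$ minimizes the expected loss against the target, and the minimum is $\bar\ell_t^m$. Let $\mathcal F_t$ be the history before time $t$. Then
$$\mathbb E[L(\bar\alpha_t^m,\tfrac12)\mid\mathcal F_t]=\bar\ell_t^m\pm\tfrac1t,\qquad\mathbb E[\ell_t^m\mid\mathcal F_t]=\bar\ell_t^m+e_t^m\pm\tfrac1t,\tag{10}$$
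where $e_t^m\ge0$ is $\mathcal F_t$-measurable and $\pm\frac1t$ denotes an error of at most that size.

The times $s_t$ have spacing $\epsilon h$, and the integrands are periodic and piecewise Lipschitz after the initial stages. Comparing sums with integrals gives
$$\sum_t\bar\ell_t^m=Z+O(\sqrt T),\qquad\sum_t\pi(w(s_t))\cdot\bar\ell_t=\gamma Z+O(\sqrt T).\tag{11}$$
Here $Z=hT_0\Delta/P$, and $P$ is the duration of the cycle. Each stage boundary contributes a rounding error of at most $\epsilon h$ to the log-weights. So for $t\le T_0$,
$$\Big|\epsilon\sum_{\tau<t}\bar\ell_\tau^m+\ln w_m(s_t)\Big|\le C\epsilon(1+\epsilon T_0)\le C(\epsilon+\vartheta).\tag{12}$$

*The levels.* The step sizes in (2) are nonincreasing, and the levels stay within distance $2$ of $1/2$. The standard telescoping bound for gradient descent gives, on every run,
$$\sum_{\tau\le t}\mathbb I\{m\in S_{\tau,1}\}\big(\ell_\tau^m-L(\bar\alpha_\tau^m,\tfrac12)\big)\le(2/\eta+\eta)\sqrt t .$$
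Given $\mathcal F_\tau$, the graph is independent of the coins at time $\tau$. Taking expectations and using (10),
$$\mathbb E\sum_{\tau\le t}q_\tau^me_\tau^m\le C\sqrt t .\tag{13}$$
Since $q_\tau^m\ge\eta_e/M$, equations (10), (11) and (13) show that both benchmarks in the lemma are at most $Z+O(T^{3/4})$.

*The weights.* Let $D_t^m=\epsilon\sum_{\tau<t}(\hat\ell_\tau^m-\bar\ell_\tau^m)$, and let $t^*$ be the first time at which $\max_m|D_t^m|>\zeta$. Take $\vartheta$ small and $T$ large. By (12), for $t\le T_0$ with $t<t^*$,
$$|\ln w_t^m-\ln w_m(s_t)|\le2\zeta\quad\text{for all }m.\tag{14}$$
At these times $q_t^m\ge q_0$, for a constant $q_0>0$ that depends only on the schedule.

Before $t^*$, an increment of $D^m$ has conditional mean $\epsilon(e_t^m\pm1/t)$ and conditional variance at most $4\epsilon^2/q_0$. Apply Doob's inequality to the martingale part and (13) to the drift. This gives
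$$\mathbb E\max_{t\le T_0}|D^m_{t\wedge t^*}|\le4\sqrt{\vartheta/q_0}+C\sqrt\vartheta/q_0+\epsilon(1+\ln T).$$
By Markov's inequality and a union bound over $m$, we can fix $\vartheta$ so that $\Pr(t^*\le T_0)\le\zeta$ for all large $T$.

*The loss.* Given $\mathcal F_t$, the law of $\hat m_t$ is at least $(1-\eta_e)^n\pi(w_t)$ in every coordinate, and $\hat m_t$ is independent of the current coins. Lemma 1(b), together with (10), (11) and (14), gives
$$\mathbb E\sum_t\ell_t^{\hat m_t}\ge(1-\eta_e)^n(1-\zeta)e^{-4(n+1)\zeta}\,\gamma Z-O(\sqrt T).$$
Since $Z$ is linear in $T$, the choice of $\zeta$ completes the proof. ∎

For either benchmark, averaging over the coins yields a fixed stream with the same gap. The competitive ratio against either benchmark is therefore at least the gain of every cycle.

**Lemma 7.** *Let $0<\theta\le1/4$, $K\ge2$ and $M\ge2^{K+2}n^2/\theta^2$. There is a cycle with gain*
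$$\gamma\ge\frac{\theta(1-2\theta)\big(1-\frac1K-2\theta\ln(1+\frac1{2\theta})\big)}{\frac{\ln K}K-\ln(1-\frac\theta n)} .$$

**Proof:** Let $d=\theta/n$. For $i\in[K]$, group $i$ has $2^i$ models, each of weight $\bar w_i=2^{-i}d(1-d)^{i-1}$. The remaining models, at least $2^{K+1}/d^2$ of them, form group $K+1$ and share the weight $(1-d)^K$ equally. The total weight is $1$. In stage $i=1,\dots,K+1$, group $i$ decays for time
$$\Delta=\ln K-K\ln(1-d).$$

Consider time $s\in[0,\Delta]$ of a stage $i\le K$. Group $i$ has total weight $d(1-d)^{i-1}e^{-s}$, and the later groups have total weight $(1-d)^i$. The earlier groups have total weight at most $e^{-\Delta}Kd=d(1-d)^K$. Thus $W\le(1+d)(1-d)^{i-1}$.

A draw therefore lands in group $i$ with probability at least $(1-2d)de^{-s}$, and in a later group with probability at least $1-2d$. Let $E$ be the event that one draw lands in group $i$ and all the others land in later groups. Then
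$$\Pr(E)\ge nde^{-s}(1-2d)^n\ge\theta(1-2\theta)e^{-s}.$$

Condition a draw on landing in a later group. For $i<j\le K$, it lands in group $j$ with probability at most $d$, and then has weight at most $2^{i-j}\bar w_i$. A model in group $K+1$ has weight at most $d\bar w_K\le d\bar w_i$. The conditional mean weight of the draw is thus at most $2d\bar w_i$.

Given $E$, the other $n-1$ draws have expected total weight at most $2\theta\bar w_i$. Repeated draws within a node only reduce $U$. By Jensen's inequality, the model from group $i$ is selected with conditional probability at least $e^{-s}/(e^{-s}+2\theta)$.

Since $e^{-\Delta}\le1/K$, stage $i$ contributes at least
$$\theta(1-2\theta)\int_{1/K}^1\frac{u\,du}{u+2\theta}\ge\theta(1-2\theta)\Big(1-\frac1K-2\theta\ln\Big(1+\frac1{2\theta}\Big)\Big).$$
Sum over $i\le K$ and divide by $\Delta$. ∎

Now take $\theta=1/4$ and $K=\lfloor\log_2(M/n^2)\rfloor-6$. If $K\ge4$, the numerator in Lemma 7 is at least $1/40$, and the denominator is at most $(\ln K)/K+1/(3n)$. Hence
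$$\gamma\ge\frac1{54}\min\Big\{n,\frac K{\ln K}\Big\},$$
and $K$ is within a constant factor of $\Lambda$. If $K<4$, then $\Lambda$ is bounded by an absolute constant, and the cycle of gain $1$ suffices. This proves the first claim of Theorem 2.

For the second claim, fix $n$, let $K\to\infty$, and then let $\theta\to0$. The bound in Lemma 7 tends to $n$, and each pair $(K,\theta)$ is admissible for all large $M$. Thus $\liminf_{M\to\infty}\kappa(M,J,N)\ge n$. Theorem 1 gives $\kappa(M,J,N)\le n$. ∎

### A.3 Proof of Theorem 3

For GMOCP it suffices to find a cycle with gain $\gamma>1$ and apply Lemma 6 with $\kappa=1$. For $N\ge2$ and large $M$, Lemma 7 provides one.

Let $N=2$ and $M\ge3$. Put $g_{ij}=(w_i-w_j)/(w_i+w_j)$. By (3),
$$\pi_i=p_i+p_i\sum_kp_kg_{ik}.$$
Write $\partial_j=\partial/\partial\ln w_j$. Using $\partial_jp_k=p_k(\mathbb I\{j=k\}-p_j)$ and $\partial_2g_{12}=\partial_1g_{21}$, we obtain
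$$\partial_2\pi_1-\partial_1\pi_2=2p_1p_2\sum_kp_k(g_{12}+g_{2k}+g_{k1}).\tag{15}$$
At $w=(4,2,1,\dots,1)$, the bracket vanishes for $k=1,2$. For $k\ge3$ it equals $\frac13+\frac13-\frac35=\frac1{15}$. So (15) is nonzero.

Start from these weights and use the four stages $\{1\}$, $\{2\}$, $[M]\setminus\{1\}$, $[M]\setminus\{2\}$, each of duration $u$. Every model decays for time $\Delta=2u$. Up to rescaling, the last two stages raise $w_1$ and then $w_2$, and their integrands are $1-\pi_1$ and $1-\pi_2$.

Consequently, $2u(\gamma-1)$ is the circulation of $(\pi_1,\pi_2)$ around a square of side $u$ in the coordinates $(-\ln w_1,-\ln w_2)$. By Green's theorem and (15), it is nonzero for small $u$. Exchanging the roles of models 1 and 2 in the list of stages reverses the orientation of the same square. One of the two cycles therefore has $\gamma>1$.

For EGMOCP, the only change in the proof of Lemma 6 is an extra term in $D_t^m$. The stream has two labels, so before $t^*$ this term changes by at most $\epsilon\beta(2/q_0+2)$ per step. Since $\epsilon\beta=1/T$, its total up to time $T_0$ is at most $\vartheta(2/q_0+2)$. The bound $\Pr(t^*\le T_0)\le\zeta$ still holds for small $\vartheta$, and the rest of the proof is unchanged. ∎
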